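# Sharp convergence bounds for the inexact proximal gradient algorithm with random reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, the worst-case error of the inexact proximal gradient algorithm with random reshuffling on convex composite problems with $n$ components, each $L$-smooth. The bound for the average iterate holds for every step size up to $1/L$, whereas earlier convex composite bounds require a step size of order $1/(nL)$. It needs no bounded gradients and allows every proper closed convex regularizer. For Lipschitz regularizers, the larger steps improve the best known rate by a factor of up to $n$. For the last iterate, we remove the logarithm from the leading term of the best known constant-step rate and identify the effect of an arbitrary sequence of error tolerances. Explicit examples give matching lower bounds.

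**Keywords** proximal operator, random reshuffling, inexact computation, last iterate, lower bound

## 1 Introduction

Sparse recovery and regularized learning lead to problems of the form

$$\min_{x\in\mathbb R^d}F(x)\triangleq f(x)+\phi(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with smooth convex losses $f_i$ and a convex regularizer $\phi$. When the proximal operator of $\phi$ is costly, one can pass through the data in random order with step size $\gamma$ and then take a single proximal step with parameter $h=n\gamma$. Mishchenko et al. [2] analyzed this proximal gradient method with random reshuffling (PG-RR) under strong convexity.

Jiang et al. [1] treated the convex case. Let $D$ bound the initial distance to a minimizer, $\sigma^2$ the gradient variance there, and $G_f,G_\phi$ all gradients of the $f_i$ and all subgradients of $\phi$. For $3h^2L^2\le1$, they proved that the average iterate after $T$ epochs satisfies

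$$\mathbb E[F(\tilde x_T)-F_*]\le\frac{D^2}{2hT}+\frac38L\gamma^2n\sigma^2+Lh^2\Big(G_f^2+\frac32G_\phi^2\Big).\tag{2}$$

They also introduced an inexact version, IPG-RR, with errors modeled as in [3]. Its stated bound contains the term $G_f^2/(3L)+G_\phi^2/(4L)$, which does not decrease with the step size.

More is known without errors. Liu and Zhou [4] replaced $G_f,G_\phi$ by the gradient norm $\beta$ of $f$ at the minimizer and bounded the last iterate. Their result needs $\gamma\lesssim1/(nL\sqrt{\ln T})$ and loses a logarithm. For $\phi=0$, Liu [6] extended the small-step theory of [5] to steps of order $1/L$, with matching lower bounds. Last-iterate versions with logarithmic losses appear in [7, 8].

The lower bounds in [6, 9] concern $\phi=0$, and the splitting bound of Li [10] concerns strongly convex problems. The survey [11] lists [4] as the best convex composite bound and records the necessity of its $\beta$ term as open. Inexact reshuffling for nonconvex problems is studied in [12]. Table 1 compares the closest results.

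**Table 1** Constant-step results for convex problems.

| Result | Regularizer | Order of largest $\gamma$ | Errors | Output | Matching lower bound |
|---|---|---|---|---|---|
| [1] | Lipschitz | $1/(nL)$ | Yes | Average | No |
| [4] | General | $1/(nL\sqrt{\ln T})$ | No | Last | For $\phi=0$, up to logarithms |
| [6] | None | $1/L$ | No | Inner average | Yes |
| Theorem 1 | General | $1/L$ | Yes | Average | For nonincreasing tolerances |
| Theorem 2 | Lipschitz | $1/L$ | Yes | Inner average | Without errors, if $hL\ge1$ |
| Theorem 3 | General | $1/(nL)$ | Yes | Last | For all tolerances, if $hL\lesssim1/\ln T$ |

We leave the algorithm of [1] unchanged and make three contributions.

(1) We find the worst-case order of the average iterate for $\gamma\le1/L$. In particular, the $\beta$ term is necessary.

(2) For Lipschitz regularizers, the class considered in [1], we obtain a tuned rate whose first term is $LD^2/(nT)$ instead of $LD^2/T$, and we show that this rate is sharp.

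(3) We prove a constant-step last-iterate bound with no logarithmic loss and with the exact order of dependence on every tolerance sequence.

Section 2 states the results. Sections 3 and 4 prove the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

**Notations and preliminaries.** The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. We write $s_\pm=\max\{\pm s,0\}$. The point $\mathrm{prox}_{h,\phi}(y)$ minimizes $\phi(x)+\|x-y\|^2/(2h)$, and $\mathrm{prox}^\varepsilon_{h,\phi}(y)$ is the set of points whose value is within $\varepsilon$ of this minimum. The proximal operator is nonexpansive, and $p=\mathrm{prox}_{h,\phi}(y)$ satisfies

$$2h\phi(p)+\|p-y\|^2+\|p-w\|^2\le2h\phi(w)+\|w-y\|^2\quad\text{for all }w.\tag{3}$$

If $g$ is convex and $L$-smooth, then $I-\gamma\nabla g$ is nonexpansive for $\gamma\le1/L$, and

$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac1{2L}\|\nabla g(x)-\nabla g(y)\|^2.\tag{4}$$

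If also $g\ge0$, then

$$\|\nabla g(x)\|^2\le2Lg(x),\qquad g(y)\le2g(x)+L\|y-x\|^2.\tag{5}$$

## 2 Problem description and algorithm

**Assumption 1.** We have $n\ge2$. Each $f_i$ is convex and $L$-smooth, $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $F$ has a minimizer $x_*$ with value $F_*$.

Let $D>0$ and $\beta,\sigma\ge0$ satisfy

$$\|x_0-x_*\|\le D,\qquad\|\nabla f(x_*)\|\le\beta,\qquad\frac1n\sum_i\|\nabla f_i(x_*)-\nabla f(x_*)\|^2\le\sigma^2.$$

**Algorithm 1** (IPG-RR [1]). Given $x_0$ and $\gamma>0$, set $h=n\gamma$. For $t=1,\dots,T$:

1. Draw a uniform permutation $(\pi_0,\dots,\pi_{n-1})$ independently of the past, and set $x_t^0=x_{t-1}$.
2. For $k=0,\dots,n-1$, set $x_t^{k+1}=x_t^k-\gamma(\nabla f_{\pi_k}(x_t^k)+e_t^k)$.
3. Choose $x_t\in\mathrm{prox}_{h,\phi}^{\varepsilon_t}(x_t^n)$.

**Assumption 2.** The tolerances $\delta_t,\varepsilon_t\ge0$ are deterministic, and $\frac1n\sum_k\|e_t^k\|\le\delta_t$. The errors may depend on the past and on the entire current permutation.

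PG-RR is the case of zero tolerances. Both assumptions are in force throughout. Define

$$r^2=\gamma^2n\sigma^2+h^2\beta^2,\qquad a_t=h\delta_t+\sqrt{2h\varepsilon_t},\qquad A=\sum_{t=1}^Ta_t.$$

### 2.1 Averaged iterates

**Theorem 1.** If $\gamma\le1/L$, then $\tilde x_T=\frac1T\sum_{t=1}^Tx_t$ satisfies

$$\mathbb E[F(\tilde x_T)-F_*]\lesssim\Big(\frac1h+L\Big)\frac{(D+A)^2}T+Lr^2.\tag{6}$$

**Theorem 2.** If $\gamma\le1/L$ and $\phi$ is $G$-Lipschitz on $\mathbb R^d$, then $\bar x_T=\frac1{nT}\sum_{t=1}^T\sum_{k=0}^{n-1}x_t^k$ satisfies

$$\mathbb E[F(\bar x_T)-F_*]\lesssim\frac{(D+A)^2}{hT}+\gamma\sigma^2+hG^2+\frac{Lh^2}T\sum_{t=1}^T\delta_t^2.\tag{7}$$

**Remark 1.** Under the assumptions of [1], one can take $\beta=\min\{G_f,G_\phi\}$, so (6) implies (2) up to a constant. This error-free, small-step case is essentially contained in [4]. Theorem 1 adds a step-size range that is $n$ times larger, together with inexactness.

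**Remark 2.** In [1], gradient errors are measured only by $\|\sum_ke_t^k\|$. This is insufficient. Take $n=3$, $f_i'(x)=\max\{-1,\min\{x,1\}\}$ and $\phi(x)=|x|/6$. Use errors $(-M_t,0,M_t)$, with $M_t$ so large that $x_t^1,x_t^2\ge1$. They sum to zero, yet $x_t\le x_{t-1}-\gamma/2$, so $F(\tilde x_T)\to\infty$. Hence Theorem 2 of [1] needs some control of the errors inside an epoch, which Assumption 2 supplies.

### 2.2 Last iterate

Group the epochs by their distance from the end:

$$I_j=\{1\le t\le T:2^j\le T-t+1<2^{j+1}\},\qquad A_j=\sum_{t\in I_j}a_t,\qquad\mathcal E_T=\sum_{j\ge0}2^{-j}A_j^2.$$

**Theorem 3.** If $z\triangleq hL\le1/5$, then

$$\mathbb E[F(x_T)-F_*]\lesssim T^{32z^2}\Big[\frac{D^2}{hT}+\frac{\mathcal E_T}h+(1+z\ln T)Lr^2\Big].\tag{8}$$

In particular, if $z\le1/(5\ln(eT))$, then

$$\mathbb E[F(x_T)-F_*]\lesssim\frac{D^2}{hT}+\frac{\mathcal E_T}h+Lr^2.\tag{9}$$

**Remark 3.** On the step-size range of [4], the factor $T^{32z^2}$ is bounded. There, (8) replaces their coefficient $1+\ln T$ of $Lr^2$ by $1+z\ln T$.

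**Remark 4.** The Cauchy–Schwarz inequality gives $\mathcal E_T\le\sum_ta_t^2$. Also, $\sqrt{\mathcal E_T}$ is subadditive in $(a_t)$, and the contribution of any fixed initial segment tends to zero. Thus, for fixed $h$, we have $\mathcal E_T\to0$ whenever $\sum\delta_t^2<\infty$ and $\sum\varepsilon_t<\infty$. The gradient errors need not be summable.

### 2.3 Sharpness and tuned rates

Fix $n,L,D,\sigma,\beta,\gamma,T$ and the tolerances. For an output $\hat x$, let $\mathcal W(\hat x)$ be the supremum of $\mathbb E[F(\hat x)-F_*]$ over all admissible problems, in any dimension, and all admissible errors.

**Theorem 4.** Suppose that $\gamma\le1/L$ and $hLT\ge1$.

(i) If $(a_t)$ is nonincreasing, then $\mathcal W(\tilde x_T)\gtrsim(1/h+L)(D+A)^2/T+Lr^2$.

(ii) For arbitrary tolerances, $\mathcal W(x_T)\gtrsim D^2/(hT)+\mathcal E_T/h+Lr^2$.

(iii) Restrict the supremum to $G$-Lipschitz regularizers, with $\beta=G$ and zero tolerances. Then each $\hat x\in\{\tilde x_T,\bar x_T,x_T\}$ satisfies

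$$\mathcal W(\hat x)\gtrsim\frac{D^2}{hT}+\min\{1,hL\}(\gamma\sigma^2+hG^2).$$

If $hLT<1$, all three outputs have worst-case error at least $LD^2/16$, by Example 1 in Section 5.

**Corollary 1.** Let the tolerances be zero, and put $\Gamma^2=\sigma^2/n+\beta^2$ and $\Gamma_G^2=\sigma^2/n+G^2$. Suitable constant step sizes give the following rates.

(a) The output $\tilde x_T$ attains $LD^2/T+(L\Gamma^2D^4/T^2)^{1/3}$.

(b) If $\Gamma^2T\ge L^2D^2\ln^3(eT)$, the output $x_T$ attains $(L\Gamma^2D^4/T^2)^{1/3}$.

(c) If $\phi$ is $G$-Lipschitz, one of $\tilde x_T,\bar x_T$, chosen in advance, attains

$$\frac{LD^2}{nT}+\min\Big\{\frac{\Gamma_GD}{\sqrt T},\Big(\frac{L\Gamma_G^2D^4}{T^2}\Big)^{1/3}\Big\}.\tag{10}$$

Whenever the stated rate is at most $LD^2$, no constant $\gamma\le1/L$ improves its worst-case order for the stated outputs and problem class.

**Remark 5.** The new part of (a) is its optimality. Part (b) removes a factor $(\ln T)^{1/3}$ from [4]. If $\Gamma_G\sqrt T\le LD$, then (10) is smaller than the term $LD^2/T$ in the smooth bounds of [1, 4] by a factor of order $\min\{n,LD/(\Gamma_G\sqrt T)\}$. For $G=0$, it recovers the rate of [6]. Part (a) shows that this speedup is impossible for general regularizers.

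## 3 Theoretical analysis of the averaged iterates

Translate coordinates so that $x_*=0$. Put $c_i=\nabla f_i(0)$, $c=\nabla f(0)$, $b_i=c_i-c$, and

$$\ell_i(x)=f_i(x)-f_i(0)-\langle c_i,x\rangle,\qquad\ell=\frac1n\sum_i\ell_i,\qquad\psi(x)=\phi(x)-\phi(0)+\langle c,x\rangle.$$

These functions are nonnegative, by convexity and because $-c\in\partial\phi(0)$. Moreover, $F-F_*=\ell+\psi$.

Fix an epoch $t$, write $x=x_{t-1}$, and let $\mathbb E_t$ denote expectation conditional on the earlier epochs. The error-free epoch from $x$ with the same permutation is

$$u^0=x,\qquad u^{k+1}=u^k-\gamma\nabla f_{\pi_k}(u^k),\qquad p=\mathrm{prox}_{h,\phi}(u^n).$$

As in [2, 5, 8], we subtract the motion caused by the gradients at the minimizer. Set

$$\xi^k=-\gamma\sum_{j<k}c_{\pi_j},\qquad y^k=u^k-\xi^k,\qquad g_k=\nabla\ell_{\pi_k}(u^k).$$

Then $y^{k+1}=y^k-\gamma g_k$ and $y^n=u^n+hc$. Completing the square gives $p=\mathrm{prox}_{h,\psi}(y^n)$. The variance formula for sampling without replacement [5, Lemma 1] gives

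$$\mathbb E_t\|\xi^k\|^2\le\gamma^2k^2\beta^2+\gamma^2\frac{k(n-k)}{n-1}\sigma^2\le r^2.\tag{11}$$

The first lemma separates the errors from the sampling.

**Lemma 1.** We have $\|x_t^k-u^k\|\le h\delta_t$ and $\|x_t-p\|\le a_t$. For every $w$,

$$\psi(x_t)+\frac{\|x_t-y^n\|^2}{4h}\le\psi(w)+\frac{\|w-y^n\|^2}h+\frac{2a_t^2}h.\tag{12}$$

*Proof.* The first claim follows from nonexpansiveness of the gradient steps. By (3), $x_t$ lies within $\sqrt{2h\varepsilon_t}$ of $\mathrm{prox}_{h,\phi}(x_t^n)$, which gives the second claim. With $y'=x_t^n+hc$, the definition of $x_t$ reads

$$\psi(x_t)+\frac{\|x_t-y'\|^2}{2h}\le\varepsilon_t+\psi(w)+\frac{\|w-y'\|^2}{2h}.$$

Now use $\|x_t-y'\|^2\ge\frac12\|x_t-y^n\|^2-h^2\delta_t^2$ and $\|w-y'\|^2\le2\|w-y^n\|^2+2h^2\delta_t^2$. ∎

For $0\le k<n$, define

$$m_k=\mathbb E_t\ell_{\pi_k}(u^k),\qquad\theta_k=\mathbb E_t\langle b_{\pi_k},u^k\rangle,\qquad S=\gamma\sum_km_k,\qquad K=\sqrt{S+r^2}.$$

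By (5), $\gamma L\le1$ and the definition of $r$,

$$\gamma^2\sum_k\mathbb E_t\|g_k\|^2\le2S,\qquad\gamma^2\sum_i\|c_i\|^2\le r^2.\tag{13}$$

Since $u^j$ depends only on $\pi_0,\dots,\pi_{j-1}$,

$$(u^j,\pi_k)\text{ and }(u^j,\pi_j)\text{ have the same conditional law for }k\ge j.\tag{14}$$

The next lemma uses a swap coupling in the spirit of [13, 6].

**Lemma 2.** For $0\le k<n$, we have $h|\theta_k|\le4rK$ and $\mathbb E_t\ell(u^k)\le2m_k+16K^2/h$.

*Proof.* For $j<k$, let $u^{k,j}$ be the $k$th iterate obtained after exchanging $\pi_j$ and $\pi_k$. Among the first $k$ steps, only step $j$ uses a different map. Hence

$$\|u^{k,j}-u^k\|\le\gamma\|\nabla f_{\pi_j}(u^j)-\nabla f_{\pi_k}(u^j)\|.$$

After subtracting $c$, each gradient has second moment at most $4Lm_j+2\sigma^2$, by (5) and (14). Therefore

$$\sum_{j<k}\mathbb E_t\|u^{k,j}-u^k\|^2\le16\gamma LS+8\gamma^2n\sigma^2\le16K^2.\tag{15}$$

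For any function $q$, the quantity $\mathbb E_tq(\pi_j,u^k)$ equals $\mathbb E_tq(\pi_k,u^{k,j})$ if $j<k$, and equals $\mathbb E_tq(\pi_k,u^k)$ if $j\ge k$. Summing over $j$ with $q(i,u)=\langle b_i,u\rangle$ gives

$$0=n\theta_k+\sum_{j<k}\mathbb E_t\langle b_{\pi_k},u^{k,j}-u^k\rangle.$$

By (15), $n|\theta_k|\le4\sigma\sqrt nK$, which proves the first claim. With $q(i,u)=\ell_i(u)$, (5) and (15) give $\mathbb E_t\ell(u^k)\le2m_k+16LK^2/n$. Finally, $L/n\le1/h$. ∎

The key estimate bounds the movement within an epoch with no factor depending on $hL$. Its proof uses an earlier iterate as the comparison point, a device known from [14].

**Lemma 3.** We have $W\triangleq\frac1n\sum_{j<n}\mathbb E_t\|u^n-u^j\|^2\le44K^2$.

*Proof.* Let $\Delta_j^2=\max_{j\le l\le n}\mathbb E_t\|u^l-u^j\|^2$. Expanding the squares yields

$$\|u^l-u^j\|^2=\sum_{k=j}^{l-1}\Big[2\gamma\langle g_k+b_{\pi_k}+c,u^j-u^k\rangle+\gamma^2\|g_k+c_{\pi_k}\|^2\Big].$$

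Convexity and nonnegativity give $\langle g_k,u^j-u^k\rangle\le\ell_{\pi_k}(u^j)$, whose expectation is $m_j$ by (14). Also by (14), $\mathbb E_t\langle b_{\pi_k},u^j-u^k\rangle=\theta_j-\theta_k$. The inner product with $c$ has expectation at most $\beta\Delta_j$. Lemma 2 and (13) now give

$$\Delta_j^2\le2hm_j+16rK+2r\Delta_j+4S+2r^2.$$

Since $2r\Delta_j\le\Delta_j^2/2+2r^2$, we obtain $\Delta_j^2\le4hm_j+40K^2$. Averaging over $j$ proves the claim. ∎

Define $Q_t=S+\mathbb E_t\|p-y^n\|^2+2h\,\mathbb E_t\psi(p)$. From $p-u^k=(p-y^n)+hc+(u^n-u^k)$ and Lemma 3,

$$\frac1n\sum_k\mathbb E_t\|p-u^k\|^2\lesssim Q_t+r^2.\tag{16}$$

**Lemma 4.** We have $\frac1T\sum_t\mathbb EQ_t\lesssim(D+A)^2/T+\min\{1,hL\}r^2$.

*Proof.* Applying (4) to $\ell_{\pi_k}$ at $u^k$ and $0$ gives

$$-2\gamma\langle g_k,u^k\rangle+\gamma^2\|g_k\|^2\le-2\gamma\ell_{\pi_k}(u^k).\tag{17}$$

We bound $\|y^n\|^2$ in two ways. First, (5) gives $2\langle g_k,\xi^k\rangle\le\ell_{\pi_k}(u^k)+2L\|\xi^k\|^2$. With (17), this yields

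$$\|y^{k+1}\|^2\le\|y^k\|^2-\gamma\ell_{\pi_k}(u^k)+2\gamma L\|\xi^k\|^2.$$

By (11), $\mathbb E_t\|y^n\|^2\le\|x\|^2-S+2hLr^2$.

Second, expand $\|u^{k+1}\|^2$, apply (17), sum over $k$, and use $y^n=u^n+hc$. The result is

$$\begin{aligned}\mathbb E_t\|y^n\|^2\le{}&\|x\|^2-2S-2\gamma\sum_k\theta_k+2\gamma\sum_k\mathbb E_t\langle c,u^n-u^k\rangle\\&+2\gamma^2\sum_k\mathbb E_t\langle g_k,c_{\pi_k}\rangle+\gamma^2\sum_i\|c_i\|^2+h^2\beta^2.\end{aligned}$$

By Lemmas 2 and 3 and (13), the terms after $-2S$ total at most

$$8rK+2r\sqrt W+2r\sqrt{2S}+2r^2\le27rK\le S+184r^2.$$

Set $\nu=184\min\{1,hL\}r^2$. Combining the two bounds with (3), applied to $\psi$ with $w=0$, gives

$$\mathbb E_t\|p\|^2+Q_t\le\|x_{t-1}\|^2+\nu.$$

Let $U_t^2=\mathbb E\|x_t\|^2+\sum_{s\le t}\mathbb EQ_s+(T-t)\nu$. The last inequality, $\|x_t-p\|\le a_t$ and Minkowski's inequality imply $U_t\le U_{t-1}+a_t$. Thus $\sum_t\mathbb EQ_t\le(D+\sqrt{T\nu}+A)^2$. ∎

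**Proof of Theorem 1.** Write $\ell(x_t)=\frac1n\sum_k\ell_{\pi_k}(x_t)$. By (5), (16) and Lemma 1,

$$\mathbb E_t\ell(x_t)\le\frac{2S}h+\frac Ln\sum_k\mathbb E_t\|x_t-u^k\|^2\lesssim\frac{Q_t}h+L(Q_t+r^2+a_t^2).$$

Taking $w=p$ in (12) gives $\mathbb E_t\psi(x_t)\le(Q_t+2a_t^2)/h$. Add these bounds, average over $t$ and apply Lemma 4. Since $\sum_ta_t^2\le A^2$ and $(1/h+L)\min\{1,hL\}\le2L$, convexity of $F$ yields (6). ∎

**Proof of Theorem 2.** We may take $\beta=G$, and $\psi$ is $2G$-Lipschitz. By (5) and Lemmas 1 and 2,

$$\frac1n\sum_k\mathbb E_t\ell(x_t^k)\lesssim\frac{S+r^2}h+Lh^2\delta_t^2.$$

Lipschitz continuity gives $\psi(x_t^k)\le\psi(p)+hG^2+\|x_t^k-p\|^2/h$. By (16) and Lemma 1,

$$\frac1n\sum_k\mathbb E_t\psi(x_t^k)\lesssim\frac{Q_t+r^2+a_t^2}h+hG^2.$$

Average over $t$, and use Lemma 4, convexity and $r^2/h=\gamma\sigma^2+hG^2$. ∎

## 4 Theoretical analysis of the last iterate

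In a last-iterate argument, a fixed error in each epoch is multiplied by a harmonic sum. We therefore move the main bias of reshuffling into the objective, where it is paid only once. Define

$$\Phi_\pi(w)=\frac1n\sum_k\ell_{\pi_k}(w+\xi^k),\qquad\Phi=\mathbb E_\pi\Phi_\pi,\qquad H=\Phi+\psi.$$

The functions $\Phi_\pi$ and $\Phi$ are nonnegative, convex and $L$-smooth. The function $H$ is the same in every epoch. By (5), smoothness and (11),

$$F-F_*\le2H+Lr^2,\qquad H(0)\le Lr^2/2.\tag{18}$$

Throughout this section, $z=hL\le1/5$ and $\rho=8z^2\le8/25$.

**Lemma 5.** For every $w\in\mathrm{dom}\,\psi$ determined by the earlier epochs,

$$(1-\rho)\mathbb E_tH(p)+\frac{\mathbb E_t\|p-w\|^2}{2h}\le H(w)+\frac{\|x-w\|^2}{2h}+2zLr^2.\tag{19}$$

*Proof.* Let $Y=\max_{k\le n}\|y^k-x\|^2$, so that $Y\le\frac{h^2}n\sum_k\|g_k\|^2$. For any point $v$, smoothness and (5) give

$$\|g_k\|^2\le4L\ell_{\pi_k}(v+\xi^k)+4L^2(\|v-x\|^2+Y).$$

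Since $4z^2\le1/2$, rearranging yields

$$LY\le\rho\,\Phi_\pi(v)+\rho L\|v-x\|^2.\tag{20}$$

By convexity and smoothness,

$$\langle g_k,p-w\rangle\ge\ell_{\pi_k}(p+\xi^k)-\ell_{\pi_k}(w+\xi^k)-\tfrac L2\|p-y^k\|^2,$$

and $\frac L2\|p-y^k\|^2\le L\|p-x\|^2+LY$. Inequality (3), with $y^n=x-\gamma\sum_kg_k$, gives

$$\psi(p)-\psi(w)+\frac1n\sum_k\langle g_k,p-w\rangle\le\frac{\|x-w\|^2-\|p-w\|^2-\|p-x\|^2}{2h}.$$

Combining these estimates with (20) at $v=p$, we obtain

$$\begin{aligned}(1-\rho)\Phi_\pi(p)+\psi(p)\le{}&\Phi_\pi(w)+\psi(w)+\frac{\|x-w\|^2-\|p-w\|^2}{2h}\\&-\Big(\frac1{2h}-(1+\rho)L\Big)\|p-x\|^2.\end{aligned}\tag{21}$$

It remains to replace $\Phi_\pi(p)$ by $\Phi(p)$. The mean minimizes the mean squared deviation, so (11) gives

$$\mathbb E_t\|\nabla\Phi_\pi(x)-\nabla\Phi(x)\|^2\le\mathbb E_t\|\nabla\Phi_\pi(x)-\nabla\ell(x)\|^2\le L^2r^2.$$

Smoothness of $\Phi$, convexity of $\Phi_\pi$ and $\mathbb E_t\Phi_\pi(x)=\Phi(x)$ then imply

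$$\begin{aligned}\mathbb E_t[\Phi(p)-\Phi_\pi(p)]&\le\mathbb E_t\langle\nabla\Phi(x)-\nabla\Phi_\pi(x),p-x\rangle+\tfrac L2\mathbb E_t\|p-x\|^2\\&\le2zLr^2+\Big(\frac1{8h}+\frac L2\Big)\mathbb E_t\|p-x\|^2.\end{aligned}$$

Add $1-\rho$ times this inequality to the expectation of (21). Since $\frac18+\frac z2+(1+\rho)z<\frac12$ and $\psi\ge0$, we get (19). ∎

Let $M_\lambda(x)=\min_w\{H(w)+\|x-w\|^2/(2\lambda)\}$ and $h'=(1-\rho)h$. Moreau envelopes with a shrinking parameter appear in the last-iterate analyses [16, 17] and are closely related to the moving comparison points of [15]. Here an exact epoch lowers the parameter, and an error raises it.

**Lemma 6.** Let $\lambda>h'$ and $\mu>0$. Then

$$\mathbb E_tM_{\lambda-h'+\mu}(x_t)\le\Big(1+\frac{\rho h}\lambda\Big)M_\lambda(x_{t-1})+\frac{2h}\lambda zLr^2+\frac{a_t^2}{2\mu}.$$

If $a_t=0$, this also holds with $\mu=0$ and the last term omitted.

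*Proof.* Let $w$ attain $M_\lambda(x)$, and put $\tau=h'/\lambda$. Testing with $(1-\tau)w+\tau p$ gives

$$M_{\lambda-h'}(p)\le(1-\tau)H(w)+\tau H(p)+\frac{\|p-w\|^2}{2\lambda}.$$

Take expectations and use (19) multiplied by $h/\lambda$. This yields

$$\mathbb E_tM_{\lambda-h'}(p)\le\Big(1+\frac{\rho h}\lambda\Big)M_\lambda(x)+\frac{2h}\lambda zLr^2.$$

Finally, $(s+a)^2/(\lambda'+\mu)\le s^2/\lambda'+a^2/\mu$ and $\|x_t-p\|\le a_t$ imply $M_{\lambda'+\mu}(x_t)\le M_{\lambda'}(p)+a_t^2/(2\mu)$ for every $\lambda'>0$. If $a_t=0$, then $x_t=p$. ∎

**Proof of Theorem 3.** For $t\in I_j$, set $\mu_t=2^{j-3}ha_t/A_j$, reading $0/0$ as $0$. Then

$$\sum_{s\ge t}\mu_s\le\frac{h(T-t+1)}4,\qquad\sum_t\frac{a_t^2}{2\mu_t}=\frac{4\mathcal E_T}h.$$

For $0\le t<T$, define

$$\lambda_t=h+(T-1-t)h'-\sum_{s=t+1}^{T-1}\mu_s.$$

Since $h'\ge h/2$, we have $\lambda_t\ge h/2+h(T-t)/4$. For $1\le t<T$, it follows that $\lambda_{t-1}\ge h>h'$, and $\lambda_t=\lambda_{t-1}-h'+\mu_t$. By Lemma 6, $V_t=\mathbb EM_{\lambda_t}(x_t)$ satisfies

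$$V_t\le\Big(1+\frac{4\rho}{T-t+1}\Big)V_{t-1}+\frac{8zLr^2}{T-t+1}+\frac{a_t^2}{2\mu_t}.$$

Testing with $w=0$ and using (18) gives $V_0\le Lr^2/2+2D^2/(hT)$. Since $\lambda_{T-1}=h$ and $\sum_{m=2}^T1/m\le\ln T$,

$$\mathbb EM_h(x_{T-1})\le T^{4\rho}\Big[\frac{2D^2}{hT}+\frac{4\mathcal E_T}h+\Big(\frac12+8z\ln T\Big)Lr^2\Big].\tag{22}$$

For the final epoch, let $w$ attain $M=M_h(x_{T-1})$. Then $H(w)\le M$ and $\|w-x_{T-1}\|^2\le2hM$. Inequality (20) at $v=w$ gives $\mathbb E_TY\lesssim hM$, and hence $\mathbb E_T\|w-y^n\|^2\lesssim hM$. By (12),

$$\mathbb E_T\psi(x_T)+\frac1h\mathbb E_T\|x_T-w\|^2\lesssim M+\frac{a_T^2}h.$$

By (5), $\Phi(x_T)\le2\Phi(w)+L\|x_T-w\|^2$. Therefore $\mathbb E_TH(x_T)\lesssim M+a_T^2/h$. Together with $a_T^2\le\mathcal E_T$, (18) and (22), this proves (8). Bound (9) follows directly. ∎

## 5 Worst-case examples

The two stochastic examples use the following scalars. Among $b_1,\dots,b_n$, let $N=\lfloor n/2\rfloor$ equal $\sigma$, let $N$ equal $-\sigma$, and let the remaining one, if any, equal zero.

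**Lemma 7.** For any real numbers $\alpha_k$ and weights $w_{kj}\in[1/2,1]$,

$$\frac1n\sum_{k<n}\mathbb E\Big|\alpha_k+\sum_{j<k}w_{kj}b_{\pi_j}\Big|\ge\frac{\sigma\sqrt n}{18}.$$

*Proof.* Pair each positive entry with a negative one, and condition on the two positions occupied by each pair. The inner sum becomes $\sum_i\epsilon_iv_i$ with independent uniform signs $\epsilon_i$. Let $N_k$ count the pairs with exactly one position below $k$. Each such pair has $|v_i|\ge\sigma/2$.

By symmetry, adding $\alpha_k$ cannot decrease the mean absolute value. Khintchine's inequality, $\mathbb E|\sum_i\epsilon_iv_i|\ge(\sum_iv_i^2/3)^{1/2}$, bounds that value below by $\frac\sigma2\sqrt{N_k/3}\ge\sigma N_k/(2\sqrt{3N})$. Finally, $\mathbb EN_k=2Nk(n-k)/(n(n-1))$ has average $N(n+1)/(3n)\ge N/3$ over $k$, and $N\ge n/3$. ∎

**Proof of Theorem 4.** It suffices to attain each term on a separate problem. In every example, $x_*=0$. Unless stated otherwise, $x_0=0$ and no errors are made. Write $z=hL$ and $B=D+A$. If $(a_t)$ is nonincreasing, then $D+\sum_{s\le t}a_s\ge tB/T$.

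*Example 1 (initial distance).* Take $\phi=0$, $f_i(x)=\mu x^2/2$ and $x_0=D$, where $\mu=\frac12\min\{L,1/(hT)\}$. Every iterate is at least $D(1-\gamma\mu)^{nT}\ge D/2$. All three outputs therefore have error at least $\frac{D^2}{16}\min\{L,1/(hT)\}$. This example does not require $hLT\ge1$.

*Example 2 (computational errors).* Take $f_i=0$ and $\phi(x)=\sum_j\kappa_j|x^{(j)}|$. An exact epoch maps a coordinate $v\ge0$ to $(v-h\kappa_j)_+$.

On one chosen coordinate, the errors can produce $(v+a_t-h\kappa_j)_+$ instead. Use gradient errors $-\delta_t$ in that coordinate. On $[0,\infty)$, which contains its minimizer, the scalar proximal objective is a constant plus $(s-v')^2/(2h)$, where $v'=v+h\delta_t-h\kappa_j$. Hence $(v'+\sqrt{2h\varepsilon_t})_+$ is an admissible output.

For (i), use one coordinate, with $x_0=D$ and $\kappa=B/(2hT)$. Then $x_t\ge tB/(2T)$, so $F(\tilde x_T)\ge B^2/(8hT)$.

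For (ii), direct the errors of the epochs in $I_j$ to coordinate $j$, and set $\kappa_j=A_j/(2^{j+2}h)$. Fewer than $2^{j+1}$ epochs remain from the start of $I_j$, so $x_T^{(j)}\ge A_j/2$. Thus $F(x_T)\ge\mathcal E_T/(8h)$.

*Example 3 (slow projections).* In $\mathbb R^2$, take $f_i(x)=\frac L2(x^{(2)})^2$. Let $\phi$ be the indicator of the line spanned by $v=(\cos\alpha,\sin\alpha)$, where $\alpha=\arcsin(1/\sqrt{2T})$. Write $x_t=s_tv$, with $s_0=D$. Use gradient errors $(-\delta_t,0)$, and add $\sqrt{2h\varepsilon_t}\,v$ to the exact projection. Then

$$s_t\ge\Big(1-\frac1{2T}\Big)s_{t-1}+\frac{a_t}2.$$

For nonincreasing $(a_t)$, this gives $s_t\ge tB/(4T)$, and hence $F(\tilde x_T)\ge LB^2/(256T)$.

*Example 4 (splitting bias).* As in [10], identical components suffice. Take $f_i(x)=Lx^2/2+\beta x$ and $\phi(x)=-\beta x$, so that $F(x)=Lx^2/2$. With $\omega=1-\gamma L$,

$$x_t=\omega^nx_{t-1}+\gamma\beta\sum_{k<n}(1-\omega^k)\ge\omega^nx_{t-1}+\frac{h\beta}4(1-\omega^n),$$

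because $1-\omega^k\ge\frac kn(1-\omega^n)$. Since $zT\ge1$, we have $\omega^{nt}\le e^{-t/T}\le1-t/(2T)$. Thus $x_t\ge h\beta t/(8T)$, and both $\tilde x_T$ and $x_T$ have error $\gtrsim Lh^2\beta^2$. This regularizer is $\beta$-Lipschitz.

For $\bar x_T$, take instead $f_i(x)=-Gx/2$ and $\phi(x)=G|x|$. Then $x_t=0$ and $x_t^k=k\gamma G/2$, so $F(\bar x_T)\ge hG^2/16$.

*Example 5 (sampling noise).* We use an asymmetric quadratic, following [18, 9, 6]. Take $\phi=0$ and

$$f_i(x)=\frac L4(x_-)^2+\frac\mu2x^2+b_ix,\qquad\mu=\tfrac12\min\{L,1/h\}.$$

Write each iterate as $\zeta+\eta$, where both parts start at zero and a step with component $i$ updates them by

$$\zeta^+=(1-\gamma\mu)\zeta-\gamma b_i,\qquad\eta^+=(1-\gamma\mu)\eta+\tfrac{\gamma L}2(\zeta+\eta)_-.$$

Then $\mathbb E\zeta=0$ and $\eta\ge0$. Since $(1-\gamma\mu)^n\ge1/2$, Lemma 7 applies conditionally in each epoch. It shows that $\mathbb E\zeta_-=\frac12\mathbb E|\zeta|$ has average at least $\chi\triangleq\gamma\sigma\sqrt n/36$ over the epoch.

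We also have $\eta^+\ge\eta-\gamma L\eta+\frac{\gamma L}2\zeta_-$, and each $\eta$ within an epoch is at most twice its value at the end of that epoch. Hence $s_t=\mathbb Ex_t$ satisfies $s_t\ge s_{t-1}-2zs_t+z\chi/2$. It follows that

$$s_t\ge\frac\chi4\big(1-(1+2z)^{-t}\big)\ge\frac{\chi t}{8T}.$$

Since $F(x)\ge\mu x^2/2$, Jensen's inequality gives error $\gtrsim\mu\chi^2\gtrsim\min\{1,z\}\gamma\sigma^2$ for $\tilde x_T$ and $x_T$. For $z\le1$, this is of order $L\gamma^2n\sigma^2$.

For $\bar x_T$, we use [6, Theorem 2]. It states that, for $\phi=0$, $n\ge2$ and $hLT\ge1$, the worst-case expected error of $\bar x_T$ is $\gtrsim D^2/(hT)+\min\{1,hL\}\gamma\sigma^2$.

*Example 6 (noise amplified by a constraint).* Suppose that $z\ge1$. In $\mathbb R^2$, let $\phi$ be the indicator of the diagonal, and take

$$f_i(x)=\frac L2\big((x^{(1)})_-\big)^2+\frac L2(x^{(2)})^2+b_ix^{(1)}.$$

Write $x_t=(s_t,s_t)$, and assume inductively that $s_{t-1}\ge0$. The first coordinates of the sequences in Section 3 obey $y^{k+1}=y^k+\gamma L(y^k+\xi^k)_-$. They are nonnegative and nondecreasing, so

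$$y^n\ge\gamma L\sum_{k<n}\big((\xi^k)_--y^n\big).$$

Lemma 7 gives $\mathbb Ey^n\ge z\chi/(1+z)\ge\chi/2$. The second coordinate stays nonnegative, so projection gives $s_t\ge y^n/2\ge0$. Thus $\mathbb Es_t\ge\chi/4$ for every $t\ge1$. By Jensen's inequality, $\tilde x_T$ and $x_T$ have error at least $L\chi^2/32\gtrsim L\gamma^2n\sigma^2$.

Examples 2–6 prove (i). Examples 1, 2 and 4–6 prove (ii). Examples 1, 4 and 5 prove (iii). ∎

**Proof of Corollary 1.** Note that $r^2=h^2\Gamma^2$. Put $h_2(\Gamma)=(D^2/(L\Gamma^2T))^{1/3}$, reading division by zero as $+\infty$. For (a), use $h=\min\{1/L,h_2(\Gamma)\}$ in (6). For (b), use $h=\min\{1/(5L\ln(eT)),h_2(\Gamma)\}$ in (9); the condition on $T$ absorbs the resulting term $LD^2\ln(eT)/T$.

For (c), take

$$h=\min\Big\{\frac nL,\ \max\Big\{\frac D{\Gamma_G\sqrt T},\,h_2(\Gamma_G)\Big\}\Big\}.$$

Return $\tilde x_T$ if $hL\le1$, and $\bar x_T$ otherwise. Theorems 1 and 2 bound the error by a constant times $D^2/(hT)+\min\{h,Lh^2\}\Gamma_G^2$. At the chosen $h$, the second term is at most the first, which gives (10).

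For optimality, Example 1 handles $hLT<1$. In the remaining case, minimizing the bounds of Theorem 4 over $h\le n/L$ gives the stated orders. ∎

## 6 Conclusion

We have determined the worst-case order of the IPG-RR average iterate for step sizes up to $1/L$ and nonincreasing tolerances. Large steps can improve the rate by a factor of up to $n$ for Lipschitz regularizers, but they give no worst-case gain for general ones. For the last iterate, the bounds match for every tolerance sequence when $1/T\le n\gamma L\le1/(5\ln(eT))$, a range that contains the tuned step size for large $T$. The sharp last-iterate order at larger steps is not settled here. The lower bounds apply to this algorithm with constant step sizes, and absolute constants have not been optimized.
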